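\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{Capacity versus Goodput in Fast-Fading Interference Networks: A Finite-SNR Converse and Optimal Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross-layer control of ad hoc networks rests on the goodput region, the set of link rates delivered by scheduling, power control and ARQ. This work compares it with the Shannon capacity region of $K$ interfering single-hop links. The fading is Rayleigh and has a component of variance $\epsilon^2>0$ that is renewed at every symbol and is unknown to the transmitters. Direct links have mean SNR at least $1$, and no mean SNR exceeds $S$. We prove a converse that turns an arbitrary code into a schedule. Suppose that the transmitters have neither channel state information nor feedback, and that the cross gains are covered by $m$ rank-one blocks, at most $k$ per receiver. Then the two regions agree up to a factor $O(k\epsilon^{-2}\log^4 (KS))$ and an additive sum rate $O(m\log^4 (KS))$. As a consequence, for fixed $\epsilon$ and any fixed SNR of at least $0$ dB, the sum capacity is NP-hard to approximate within $K^{1-\delta}$ for every $\delta>0$. Neither the codes nor the block length are restricted, and a factor $O(K)$ is trivial. We also treat transmitters that know the slow part of the fading in advance. For $S=K$, the largest ratio between the two regions is then $\min\{K,\sqrt K+\epsilon^{-2}\}$, up to a factor $O(\log^4K)$.
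\end{abstract}

\section{Introduction}
The subject of this work is an ad hoc network in which $K$ links share a Rayleigh fading channel. The control theory of such networks \cite{TE}, \cite{NMR} starts from a region of link rates and stabilizes all traffic that this region can carry. Giovanidis and Sta\'nczak \cite{GS} identified the appropriate region for transmitters that know only the channel statistics and repeat lost packets by ARQ. It is the \textit{goodput region}. Optimization over it is a nonconvex scheduling problem, for which they propose a pricing algorithm aimed at stationary points. Both the region and the difficulty come from one particular physical layer, in which interference is noise and failed packets are discarded. Two questions therefore remain. How much more could the best codes carry? Does the difficulty of scheduling disappear once arbitrary codes are allowed?

The standard hardness results do not answer the second question, because they fix the physical layer. In \cite{LZ} sum rate maximization with interference treated as noise is shown to be NP-hard. In \cite{GHW} scheduling under an SINR threshold with arbitrary gains is shown to be hard within $K^{1-\delta}$. For capacity itself, \cite{LALS} proves NP-hardness for discrete multiple access channels at inverse polynomial accuracy, and \cite{LS} gives conditional inapproximability for network codes of bounded alphabet or dimension. The recent preprint \cite{Unc} encodes the halting problem in Gaussian interference channels with constant gains. We know of no earlier NP-hardness result with a polynomial factor for the capacity of a wireless network under unrestricted codes.

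Such a result needs a converse that sees the topology. In \cite{Jafar} networks with constant channels are related to index coding. For time-varying channels, \cite{NA} shows that repetition can beat scheduling, and \cite{NEA} analyzes linear schemes by matroid union. The aligned images bounds of \cite{DJ1}, \cite{DJ2} apply to all codes, and \cite{CWJ} uses them to determine extremal gains over treating interference as noise in several weak interference regimes. These bounds concern degrees of freedom and neglect $o(\log \mathrm{SNR})$ terms. At a fixed SNR a link of a large network may have rate close to $1/K$, so even a constant error per link is too large.

After the model in Section II, we state in Section III two converses that hold at finite SNR. They need the fading to have a component that is independent from symbol to symbol. Section IV attaches to every code an \textit{interference floor} and an \textit{activity}, and gives their two main properties. In Section V these quantities become the powers and access probabilities of a schedule. Section VI contains the main result: without channel state information or feedback at the transmitters, it is NP-hard to distinguish networks in which plain scheduling delivers $K^{1-\delta}$ nats per symbol from networks in which no code delivers more than $K^{\delta}$.

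\section{Model under Study}
There are $K\geq2$ links, each with a single-antenna transmitter, a single-antenna receiver and an independent message. At symbol time $t$ receiver $j$ observes
\begin{equation}
Y_j(t)=\sum_{i=1}^K\sqrt{G_{ji}}\,H_{ji}(t)X_i(t)+Z_j(t),\qquad H_{ji}(t)=\bar H_{ji}(t)+\epsilon\tilde H_{ji}(t),
\end{equation}
where $0<\epsilon\leq1$. The noises $Z_j(t)$ and the fast components $\tilde H_{ji}(t)$ are i.i.d. $\CN(0,1)$. The slow components $\bar H_{ji}(t)\sim\CN(0,1-\epsilon^2)$ are independent of them, constant over slots of any fixed length, and independent across slots and pairs $(j,i)$. Thus $\epsilon=1$ is the usual i.i.d. Rayleigh channel, and a small $\epsilon$ is a perturbation of the block fading in \cite{GS}. The gains are known to all nodes and satisfy
\[
G_{jj}\geq1,\qquad 0\leq G_{ji}\leq S\quad\text{for all }i,j.
\]
We put $M=KS$ and $L=\log M$. Logarithms are natural. The letter $c$ denotes positive absolute constants, which may differ between occurrences.

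The receivers know $\bar H$ and $\tilde H$. A code of length $n$ obeys $\frac1n\sum_t\E|X_i(t)|^2\leq1$. The \textit{capacity region} $\mathcal C$ is the closure of the set of rate vectors achievable with vanishing error probability when $X_i$ depends on message $i$ only. The region $\mathcal C^+$ is defined likewise, except that every transmitter knows the whole process $\bar H$ in advance. It accounts for any feedback determined by the slow fading, such as outage-based ACK/NAK signals.

For powers $\vec p\in[0,1]^K$, a rate $\mu_j\geq0$ and $\gamma_j=e^{\mu_j}-1$, the probability that the SINR of link $j$ reaches $\gamma_j$ is \cite{KB}
\begin{equation}\label{eq:q}
q_j(\vec p,\mu_j)=\exp\Big(-\frac{\gamma_j}{G_{jj}p_j}\Big)\prod_{i\neq j}\Big(1+\frac{\gamma_jG_{ji}p_i}{G_{jj}p_j}\Big)^{-1},
\end{equation}
with $q_j=0$ if $p_j=0$. Following \cite{GS}, the \textit{goodput region} $\Gamma$ is the closed convex hull of all $\vec g$ with $0\leq g_j\leq\mu_jq_j(\vec p,\mu_j)$ for some $\vec p$ and $\vec\mu$. A subscript $\Sigma$ denotes the largest coordinate sum in a region.

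We record some elementary facts. Gaussian codes achieve $\E\log(1+\mathrm{SINR}_j)\geq\mu_jq_j$, so $\Gamma\subseteq\mathcal C\subseteq\mathcal C^+$. The single-user bound and $1+xy\leq(1+x)(1+y)$ give $R_j\leq\log(2+2S)$ on $\mathcal C^+$. A link without interference has goodput at least $e^{-1}\log2>1/4$ at full power and rate $\log2$. Finally, let $s_j=G_{jj}p_j/(1+\sum_{i\neq j}G_{ji}p_i)$. Then $q_j\leq(1+\gamma_j/s_j)^{-1}$, and concavity gives $\log(1+\gamma_j)\leq\max\{1,\gamma_j/s_j\}\log(1+s_j)$. Hence
\begin{equation}\label{eq:tin}
\mu_jq_j(\vec p,\mu_j)\leq\log(1+s_j).
\end{equation}

\section{The Capacity Region and a Variation with Transmitter Side Information}
The first converse measures the interference pattern by the number of separable pieces needed to describe it.

\begin{Def}
A \textit{block} $b$ is a pair of disjoint sets of links $\mathcal R_b\neq\emptyset$ and $\mathcal T_b$ such that $G_{ji}=u_{jb}w_{bi}$ for all $j\in\mathcal R_b$ and $i\in\mathcal T_b$. By rescaling we take $0\leq u_{jb}\leq1$ and $0\leq w_{bi}\leq S$. An $(m,k)$-\textit{cover} is a family of $m\geq1$ blocks such that each pair $j\neq i$ with $G_{ji}>0$ lies in some $\mathcal R_b\times\mathcal T_b$, and each $j$ lies in at most $k$ of the sets $\mathcal R_b$.
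\end{Def}

Blocks may overlap. Every network has the \textit{row cover}, whose block $j$ has $\mathcal R_j=\{j\}$ and all other links in $\mathcal T_j$.

\begin{Theorem}\label{th:cover}
Suppose that the network has an $(m,k)$-cover. For every $\vec R\in\mathcal C$ there is $\vec g\in\Gamma$ with
\begin{equation}\label{eq:cover}
\sum_{j=1}^K\Big[R_j-\frac{c\,kL^4}{\epsilon^2}\,g_j\Big]^+\leq c\,mL^4 .
\end{equation}
In particular $\Gamma_\Sigma\leq\mathcal C_\Sigma\leq cL^4(k\epsilon^{-2}\Gamma_\Sigma+m)$.
\end{Theorem}

\begin{IEEEproof}
See Section V-B.
\end{IEEEproof}

The additive term counts blocks rather than links, and this is what Section VI exploits. Let us now drop the cover and reveal the slow fading to the transmitters.

\begin{Theorem}\label{th:gap}
Let $\Phi=\min\{K,\sqrt K+\epsilon^{-2}\}$.
\begin{itemize}
\item[(a)] Every network of Section II satisfies $\mathcal C^+\subseteq cL^4\Phi\cdot\Gamma$.
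\item[(b)] For every $K$, $\epsilon$ and slot length there is a network with gains at most $K$ for which $\mathcal C^+\subseteq\lambda\Gamma$ implies $\lambda\geq\Phi/c$.
\end{itemize}
\end{Theorem}

\begin{IEEEproof}
See Section V-C for (a) and Appendix D for (b).
\end{IEEEproof}

\begin{Rem}
The term $\sqrt K$ is attained by sending each packet twice and cancelling overheard packets. The term $\epsilon^{-2}$ is attained by ergodic interference alignment \cite{NGJV}. The converses do not cover $\epsilon=0$, output feedback, relaying or transmitter cooperation. We do not claim that the power of $L$ is the best possible.
\end{Rem}

\section{Properties of the Interference Floor and the Activity}
Fix a cover and a length $n$. We call a joint law of the inputs and the slow fading \textit{regular} if the following conditions hold.
\begin{itemize}
\item \textbf{A.1} The sequences $X_i$ and $\bar H_{ji}$ are mutually independent and independent of $(\tilde H,Z)$. They satisfy $\E|X_i(t)|^2\leq M^3$ and $\E|\bar H_{ji}(t)|^2\leq4L$ for all $t$.
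\item \textbf{A.2} For each block $b$ and each $i\in\mathcal T_b$, the law of the sequence $\bar H_{ji}$ is the same for all $j\in\mathcal R_b$.
\end{itemize}
A deterministic $\bar H$ is allowed. Write $I_j=I(X_j;Y_j\mid\bar H,\tilde H)$.

\begin{Lemma}\label{lem:reg}
Let $\vec R\in\mathcal C$ with any cover, or $\vec R\in\mathcal C^+$ with the row cover. Along a sequence $n\to\infty$ there are averages $\vec r$ of vectors $(I_j/n)_j$ of regular laws such that $R_j\leq r_j+cL/M+o(1)$ for all $j$.
\end{Lemma}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Fix a regular law. Let $Q$ be the least odd integer above $c_0L$, where the absolute constant $c_0$ is chosen in Appendix B. Give each link $i$ a \textit{color} $\kappa(i)\in\{1,\ldots,Q\}$, for now arbitrarily.

For a block $b$ and a color $\nu$, let $\mathcal T_b^\nu$ be the set of links of color $\nu$ in $\mathcal T_b$, and put $V(t)=(\sqrt{w_{bi}}X_i(t))_{i\in\mathcal T_b^\nu}$. A fictitious \textit{reference receiver} observes
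\begin{equation}\label{eq:ref}
\bar U(t)=\bar h(t)\cdot V(t)+\bar Z(t),\qquad \tilde U(t)=\epsilon\,\tilde h(t)\cdot V(t)+\tilde Z(t).
\end{equation}
Here $\bar h$ and $\tilde h$ are distributed as the slow and fast fading from $\mathcal T_b^\nu$ to any receiver in $\mathcal R_b$. The noises are independent $\CN(0,1/(20Q))$. Let $\mathcal O=(\bar U,\tilde U,\bar h,\tilde h)$, and let $\mathcal O_t$ be the same collection without $\tilde U(t)$ and $\tilde h(t)$. Let $V'(t)$ be a conditionally independent copy of $V(t)$ given $\mathcal O_t$, and set
\begin{equation}\label{eq:floor}
\rho_b^\nu(t)=\inf\big\{\rho>0:\ \E\exp(-\|V(t)-V'(t)\|^2/\rho)\geq\tfrac12\big\}.
\end{equation}
The expectation is nondecreasing in $\rho$. Jensen's inequality gives $\rho_b^\nu(t)\leq M^c$, with $c$ independent of $c_0$.

\begin{Def}
Let $\tau_j^\nu(t)=\max_{b:\,j\in\mathcal R_b}u_{jb}\rho_b^\nu(t)$, an empty maximum being $0$. The \textit{interference floor} $\tau_j(t)$ is the median of $\tau_j^1(t),\ldots,\tau_j^Q(t)$. Put
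\[
v_j(t)=1+\epsilon^2\tau_j(t),\qquad p_j(t)=v_j(t)/G_{jj},\qquad \Xi_j(t)=X_j(t)+\sqrt{p_j(t)}\,N_j(t),
\]
with fresh i.i.d. noises $N_j(t)\sim\CN(0,1)$. Draw $X_j'(t)$, using fresh randomness, from the conditional law of $X_j(t)$ given the past $\Xi_j^{t-1}$. With $D_j(t)=X_j(t)-X_j'(t)$, the \textit{activity} of link $j$ is
\[
a_j(t)=\E\Big[1-\exp\Big(-\frac{|D_j(t)|^2}{4p_j(t)}\Big)\Big]\in[0,1].
\]
\end{Def}

Floors and activities are deterministic numbers. The floor measures the interference that cannot be predicted from the other observations. The activity measures how often a transmitter sends something new above its own floor. Since $\mathcal R_b\cap\mathcal T_b=\emptyset$, none of $\tau_j^\nu(t)$, $\tau_j(t)$ and $a_j(t)$ depends on $\kappa(j)$.

\begin{Theorem}\label{th:prop}
For every regular law and every coloring the following properties hold.
\begin{itemize}
\item \textbf{P.1} For every link $j$, $\ I_j\leq cL^2\sum_ta_j(t)+cnL/M$.
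\item \textbf{P.2} For every block $b$ and color $\nu$ there are \textit{exceptional sets} $\mathcal E_b^\nu(t)\subseteq\mathcal T_b^\nu$ with
\[
\sum_t\sum_{i\in\mathcal E_b^\nu(t)}a_i(t)\leq cnL,\qquad
\sum_{i\in\mathcal T_b^\nu\setminus\mathcal E_b^\nu(t)}a_i(t)\,w_{bi}\,p_i(t)\leq c\big(1+\rho_b^\nu(t)\big)\ \text{ for all }t.
\]
\end{itemize}
\end{Theorem}

\begin{IEEEproof}
See Appendices B and C.
\end{IEEEproof}

\begin{Rem}
By \textbf{P.1}, rate requires activity. By \textbf{P.2}, the active interferers of a block and color fit under its floor, except for $O(L)$ of them per symbol on average, which is about what one receiver can decode. For linear codes at infinite SNR a related dichotomy is expressed by the matroid union condition of \cite{NEA}.
\end{Rem}

\section{From Codes to Schedules}

\subsection{The Scheduling Rule}
The \textit{level} of link $i$ at time $t$ is the least integer $\ell\geq0$ with $p_i(t)\leq2^\ell$. All levels are at most a fixed $\ell_{\max}\leq cL$. Given $0<\theta\leq\epsilon^2/k$, a random power vector is drawn as follows.
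\begin{enumerate}
\item Choose independently and uniformly a coloring $\kappa$, a time $t\leq n$, a color $\nu$ and a level $\ell\leq\ell_{\max}$.
\item Switch on each link $i$ of color $\nu$ and level $\ell$ independently with probability $\theta a_i(t)$.
\item Each link $i$ that is on uses power $2^{-\ell}p_i(t)\leq1$ and rate $\log2$.
\end{enumerate}
The mean goodput vector $\vec g$ lies in $\Gamma$. This remains true if some of the links are silenced.

A link $j$ that is on has mean received power $2^{-\ell}v_j(t)\geq1/2$. For $\ell=0$ this follows from $v_j(t)\geq1$. For $\ell\geq1$ it follows from $G_{jj}\geq1$ and $2^{-\ell}p_j(t)>1/2$. By (\ref{eq:q}) its success probability is at least
\begin{equation}\label{eq:succ}
\exp\Big(-2-\sum_{i\neq j,\ i\text{ on}}\frac{G_{ji}p_i(t)}{v_j(t)}\Big).
\end{equation}

Call $t$ \textit{good} for $j$ if $\tau_j^{\kappa(j)}(t)\leq\tau_j(t)$. Given the colors of the other links, this has probability at least $1/2$. With $\bar a_j=\frac1n\E_\kappa\sum_ta_j(t)$ we obtain
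\begin{equation}\label{eq:good}
\frac1n\E_\kappa\sum_{t\text{ good for }j}a_j(t)\geq\frac{\bar a_j}2,\qquad \frac{I_j}{n}\leq cL^2\bar a_j+\frac{cL}M,
\end{equation}
where the second inequality is \textbf{P.1}. At a good time each block with $j\in\mathcal R_b$ satisfies
\[
u_{jb}\big(1+\rho_b^{\kappa(j)}(t)\big)\leq1+\tau_j(t)\leq v_j(t)/\epsilon^2 .
\]
Consider the links that are exceptional in none of these at most $k$ blocks. By \textbf{P.2} their expected contribution to the sum in (\ref{eq:succ}) is at most $c\theta k/\epsilon^2\leq c$. If only such links interfere, Jensen's inequality shows that $j$ succeeds with probability at least $1/c$.

\subsection{Networks with a Small Cover}
To prove Theorem \ref{th:cover}, take $\theta=\epsilon^2/k$ and silence every link that belongs to some exceptional set at the chosen time. Let $e_j$ be the part of $\bar a_j$ that comes from times at which $j$ is exceptional. By \textbf{P.2}, $\sum_je_j\leq cmQL\leq cmL^2$. The color and level of a given link are chosen with probability at least $1/(cL^2)$, so
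\[
g_j\geq\frac{\theta}{cL^2}\Big(\frac{\bar a_j}2-e_j\Big).
\]
By (\ref{eq:good}), $I_j/n\leq cL^4g_j/\theta+cL^2e_j+cL/M$. Since $K\leq M$, the vector $(I_j/n)_j$ satisfies (\ref{eq:cover}). The vectors that satisfy (\ref{eq:cover}) for some $\vec g\in\Gamma$ form a closed convex set, because $\Gamma$ is compact and convex. Lemma \ref{lem:reg} completes the proof, after an increase of the constant.

\subsection{Arbitrary Networks}
To prove Theorem \ref{th:gap}(a), use the row cover with $\theta=\min\{\epsilon^2,K^{-1/2}\}$ and silence no link. Given that $j$ is on, the probability that some link of $\mathcal E_j^{\kappa(j)}(t)$ is on is at most $\theta\sum_{i\in\mathcal E_j^{\kappa(j)}(t)}a_i(t)$. This event is independent of the decisions of the remaining links. Using $a_j(t)\leq1$ and \textbf{P.2},
\[
g_j\geq\frac\theta{cL^2}\Big(\frac{\bar a_j}2-c\theta L\Big).
\]
By (\ref{eq:good}), Lemma \ref{lem:reg} and convexity, each $\vec R\in\mathcal C^+$ has a $\vec g\in\Gamma$ with $R_j\leq cL^4(g_j/\theta+\theta+1/K)$ for all $j$. Time division puts the vector with entries $1/(4K)$ in $\Gamma$. Since $\Gamma$ is convex and closed downwards,
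\[
\vec R\in cL^4(1/\theta+K\theta+1)\,\Gamma\subseteq cL^4(\sqrt K+\epsilon^{-2})\,\Gamma .
\]
Time division and $R_j\leq\log(2+2S)$ also give $\vec R\in cKL\,\Gamma$. This proves (a).

\section{The Complexity of the Capacity Problem}
We use the theorem of H\aa stad \cite{Has} in the form derandomized by Zuckerman \cite{Zuc}. For every $\delta>0$ it is NP-hard to distinguish graphs on $N$ vertices with independence number at least $N^{1-\delta}$ from those with independence number at most $N^\delta$.

A graph is encoded by a disjunctive power, which multiplies the independence number while the edges remain a union of few complete bipartite graphs. A similar use of graph powers was made for induced matchings in \cite{CLN}.

\begin{Theorem}\label{th:hard}
Fix $S\geq1$, $0<\epsilon\leq1$, the slot length and $0<\delta<1/2$. Given a symmetric gain matrix with entries in $\{0,S\}$ and diagonal $S$, it is NP-hard to distinguish between
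\begin{itemize}
\item[(i)] $\mathcal C_\Sigma\geq\Gamma_\Sigma\geq K^{1-\delta}$, and
\item[(ii)] $\mathcal C_\Sigma\leq K^\delta$ and $\mathcal C^+_\Sigma\leq K^{1/2+\delta}$.
\end{itemize}
Hence, for every such $\delta$, it is NP-hard to approximate $\mathcal C_\Sigma$ within $K^{1-\delta}$ and $\mathcal C_\Sigma^+$ within $K^{1/2-\delta}$.
\end{Theorem}

\begin{IEEEproof}
Take a simple graph on $N$ vertices with independence number $\alpha$, and let $k=\lceil2/\delta\rceil$. The links are the $K=N^k$ tuples of $k$ vertices. Write $i\sim j$ if $i_s$ and $j_s$ are adjacent for some coordinate $s$. Set $G_{ji}=S$ if $i=j$ or $i\sim j$, and $G_{ji}=0$ otherwise. A set of links is independent for $\sim$ exactly when all its projections are independent. The largest such set therefore has size $\alpha^k$, and scheduling it gives $\Gamma_\Sigma\geq\alpha^k/4$.

Conversely, by (\ref{eq:tin}) the sum goodput of any $\vec p\in[0,1]^K$ is at most
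\[
\sum_js_j\leq S\sum_{j:\,p_j>0}\frac{p_j}{p_j+\sum_{i\sim j}p_i}.
\]
As in the Caro--Wei argument, give the links independent exponential clocks of rates $p_j$. The last sum is the expected number of links that ring before all their neighbors. These links form an independent set, so
\begin{equation}\label{eq:alpha}
\alpha^k/4\leq\Gamma_\Sigma\leq S\alpha^k .
\end{equation}

For each coordinate $s$ and vertex $x$, take the block with $\mathcal R=\{j:j_s=x\}$ and $\mathcal T=\{i:i_s\text{ is adjacent to }x\}$. These blocks form a $(kN,k)$-cover. Theorems \ref{th:cover} and \ref{th:gap} give
\[
\mathcal C_\Sigma\leq ckL^4\big(S\epsilon^{-2}\alpha^k+N\big),\qquad \mathcal C_\Sigma^+\leq cL^4\big(\sqrt K+\epsilon^{-2}\big)S\alpha^k .
\]
Here $N\leq K^{\delta/2}$ and $L=\log(KS)$. For large $N$, $\alpha\geq N^{1-\delta/2}$ therefore implies (i), and $\alpha\leq N^{\delta/2}$ implies (ii). The construction takes polynomial time. The last assertion follows by replacing $\delta$ with $\delta/3$.
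\end{IEEEproof}

Since $1/4\leq\mathcal C_\Sigma\leq K\log(2+2S)$ always holds, the exponent for $\mathcal C_\Sigma$ is optimal. We do not know whether the exponent $1/2$ for $\mathcal C_\Sigma^+$ can be raised.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:reg}}
Fano's inequality gives $nR_j\leq I(X_j;Y_j\mid\bar H,\tilde H)+o(n)$. Let $\Omega$ be trivial in the case of $\mathcal C$, and let $\Omega=\bar H$ in the case of $\mathcal C^+$. Given $\Omega$, the independence in \textbf{A.1} holds. So does \textbf{A.2}, which is vacuous for the row cover.

Put $P_i(t)=\E[|X_i(t)|^2\mid\Omega]$ and $F_{ji}(t)=\E[|\bar H_{ji}(t)|^2\mid\Omega]$. Call $t$ bad if some $P_i(t)>M^3$ or some $F_{ji}(t)>4L$. The expected fraction $\beta$ of bad times is at most $KM^{-3}+K^2M^{-4}\leq2M^{-2}$. Given $\Omega$, the signal power at receiver $j$ is at most
\[
A(t)=S\sum_i\big(1+F_{ji}(t)\big)\sum_iP_i(t).
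\]
By Cauchy--Schwarz, $\frac1n\sum_t\E\sqrt{A(t)}\leq\sqrt{2SK^2}\leq M^2$. Deleting the outputs at bad times lowers the mutual information by at most
\[
\E\sum_{t\text{ bad}}\log(1+A(t))\leq2n\beta\log(1+M^2/\beta)\leq cnL/M,
\]
where we used $\log(1+A)\leq2\log(1+\sqrt A)$ and Jensen's inequality. The deletion is equivalent to setting the inputs to zero at bad times, and also $\bar H$ if $\Omega=\bar H$. The resulting conditional laws are regular, and we average over $\Omega$.

\subsection{Proof of Property P.1}
\textit{Step 1: two estimates.} Let $A,A'$ be complex random variables with second moments at most $M^c$. Suppose that their conditional densities $f,f'$ given a $\sigma$-field $\mathcal G$ are at most $1/e$. Then
\begin{equation}\label{eq:cont}
h(A'\mid\mathcal G)-h(A\mid\mathcal G)\leq cL\,\E\|f'-f\|_1+2/M .
\end{equation}
Indeed, $\eta(x)=-x\log x$ is increasing and subadditive on $[0,1/e]$. With $d=[f'-f]^+$ and any $z>0$,
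\[
\eta(f')-\eta(f)\leq\eta(d)\leq d\log(1/z)+z .
\]
Take $z(w)=(\pi BM)^{-1}e^{-|w|^2/B}$ with $B=M\max\{1,\E|A'|^2\}$. Integrating and using $d\leq f'$ on the quadratic term proves (\ref{eq:cont}).

Next, write $\Delta_\zeta f=\frac12f(\cdot+\zeta)+\frac12f(\cdot-\zeta)-f$. Let $\psi$ be a Schwartz function on $\mathbb C$ and $\psi_r=r^{-2}\psi(\cdot/r)$. Taylor's formula gives, for every probability measure $P$,
\begin{equation}\label{eq:taylor}
\|\Delta_\zeta(\psi_r*P)\|_1\leq\|\Delta_\zeta\psi_r\|_1\leq c_\psi\min\{1,|\zeta|^2/r^2\}.
\end{equation}

\textit{Step 2: side information and signs.} Fix $j$ and omit it from $a,p,v,\tau,D,\Xi,N$. Note that $\E\min\{1,|D(t)|^2/p(t)\}\leq5a(t)$. Split $Z_j$ into independent Gaussian parts: $Z^0$ of variance $9/10$, and two parts of variance $1/(20Q)$ for each color. Let $\bar W^\nu$ be the interference of color $\nu$ received through $\bar H$, plus the first of these parts. Let $\tilde W^\nu$ be that received through $\epsilon\tilde H$, plus the second. Then
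\[
Y_j=\sqrt{G_{jj}}H_{jj}X_j+\sum_\nu\bar W^\nu+W,\qquad W=Z^0+\sum_\nu\tilde W^\nu .
\]
Let $\mathcal A$ consist of all $\bar W^\nu$ and both components of the cross fading at receiver $j$. The pair $(\mathcal A,W)$ is independent of $(X_j,H_{jj})$, so
\[
I_j\leq I\big(X_j;\sqrt{G_{jj}}H_{jj}X_j+W\mid\mathcal A,H_{jj}\big).
\]
Changing the signs of $W(t)$ and of $(\tilde H_{ji}(t))_{i\neq j}$ together preserves the law of $(\mathcal A,W)$. The right side is therefore unchanged if the desired signal is multiplied by independent uniform signs $\sigma(t)$ known to the receiver.

Now reveal $(\Xi,X_j')$, at a cost of $I(X_j;\Xi)$, and subtract the part of the signal due to $X_j'$. Put $\zeta(t)=\sqrt{G_{jj}}H_{jj}(t)D(t)$ and $\xi(t)=\sigma(t)\zeta(t)$. Since conditioning reduces entropy,
\begin{equation}\label{eq:split}
I_j\leq I(X_j;\Xi)+h(W+\xi\mid\mathcal A)-h(W\mid\mathcal A).
\end{equation}

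\textit{Step 3: the first term.} By the chain rule,
\[
I(X_j;\Xi)\leq\sum_t\Big[h\big(N(t)+D(t)/\sqrt{p(t)}\big)-h\big(N(t)\big)\Big].
\]
The law of $D(t)$ is symmetric. By (\ref{eq:taylor}) with Gaussian $\psi$, the two densities in each bracket are within $ca(t)$ in $L^1$. Then (\ref{eq:cont}) gives $I(X_j;\Xi)\leq cL\sum_ta(t)+2n/M$.

\textit{Step 4: one symbol at a time.} Add the coordinates of $\xi$ to $W$ one by one. The entropy difference in (\ref{eq:split}) becomes
\begin{equation}\label{eq:hybrid}
\sum_t\big[h(W(t)+\xi(t)\mid\mathcal G_t)-h(W(t)\mid\mathcal G_t)\big],
\end{equation}
where $\mathcal G_t$ is generated by $\mathcal A$, $(W(s)+\xi(s))_{s<t}$ and $(W(s))_{s>t}$. Because of $Z^0(t)$, both conditional densities are at most $10/(9\pi)<1/e$.

Fix $t$ and write $\zeta=\zeta(t)$. We shall find a $\sigma$-field $\mathcal F$ containing $\mathcal G_t$ and $\zeta$, with $\sigma(t)$ independent of $(\mathcal F,W(t))$, for which the conditional density $f$ of $W(t)$ satisfies
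\begin{equation}\label{eq:smooth}
\E\|\Delta_\zeta f\|_1\leq c\,\E\min\{1,|\zeta|^2/v(t)\}+c/M .
\end{equation}
Given $\mathcal F$, the density of $W(t)+\xi(t)$ is $f+\Delta_\zeta f$. Passing to $\mathcal G_t$ does not increase the expected $L^1$ distance. Since $H_{jj}(t)$ is independent of $D(t)$,
\[
\E\min\{1,|\zeta|^2/v(t)\}\leq\E\big(1+|H_{jj}(t)|^2\big)\cdot5a(t)\leq cLa(t).
\]
By (\ref{eq:cont}) each term of (\ref{eq:hybrid}) is then at most $cL^2a(t)+cL/M$, which proves \textbf{P.1}.

Put $r=\epsilon\sqrt{\tau(t)}$, so that $v(t)=1+r^2$. If $r\leq1$, let $\mathcal F$ be generated by $\mathcal G_t$ and $\zeta$. Then $f$ is a convolution with the density of $Z^0(t)$, and (\ref{eq:smooth}) follows from (\ref{eq:taylor}).

\textit{Step 5: the case $r>1$.} For each color $\nu$ choose a block $b$ that attains $\tau_j^\nu(t)$, and put $u_\nu=u_{jb}$. On an enlarged probability space, \textbf{A.2} lets us write $(\bar W^\nu,\tilde W^\nu)$ as a sum of three independent terms:
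\begin{itemize}
\item $\sqrt{u_\nu}$ times the reference observation (\ref{eq:ref}) of $(b,\nu)$;
\item the signals of the interferers of color $\nu$ outside $\mathcal T_b$;
\item Gaussian noises of variance $(1-u_\nu)/(20Q)$.
\end{itemize}
Let $\mathcal F$ be generated by the cross fading, $\zeta$, $(\xi(s))_{s<t}$, $(Z^0(s))_{s\neq t}$ and, for every color, the collection $\mathcal O_t$ and the last two terms of the list. It contains $\mathcal G_t$.

Given $\mathcal F$, the variable $W(t)$ is a known shift of
\[
Z^0(t)+\sum_\nu\sqrt{u_\nu}\,\big(\epsilon\,\tilde h^\nu(t)\cdot V^\nu(t)+\tilde Z^\nu(t)\big).
\]
The vectors $V^\nu(t)$ are conditionally independent, each with its conditional law given its own $\mathcal O_t$. These random laws and the Gaussian vectors $\tilde h^\nu(t)$ are mutually independent. Let $\hat f(\omega)=\int e^{\mathrm i\,\mathrm{Re}(\bar\omega w)}f(w)\,dw$. We average $|\hat f|^2$ over the directions $\tilde h^\nu(t)$, as in Kaufman's proof of the projection theorem \cite{Kau}, and obtain
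\[
\E|\hat f(\omega)|^2\leq e^{-9|\omega|^2/20}\prod_\nu\E\exp\Big(-\tfrac14\epsilon^2u_\nu|\omega|^2\,\|V^\nu(t)-V'^{\,\nu}(t)\|^2\Big).
\]
At least $Q/2$ colors have $u_\nu\rho_b^\nu(t)\geq\tau(t)$. For these colors and $|\omega|>2/r$ we have $4/(\epsilon^2u_\nu|\omega|^2)<\rho_b^\nu(t)$, so by (\ref{eq:floor}) their factors are below $1/2$.

Fix a real Schwartz function $\psi$ with $0\leq\hat\psi\leq1$ and $\hat\psi=1$ on $|\omega|\leq2$. Put $f_0=f-f*\psi_r$. Plancherel's theorem gives $\E\|f_0\|_2^2\leq c2^{-Q/2}$. Moreover
\[
\E\int|w|^2|f_0(w)|\,dw\leq c\big(\E|W(t)|^2+r^2\big)\leq M^{c_1},
\]
with $c_1$ absolute and independent of $c_0$. Splitting the integral at $|w|=B$ gives
\[
\E\|f_0\|_1\leq cB\,2^{-Q/4}+M^{c_1}/B^2 .
\]
With $B^2=M^{c_1+1}$ and $c_0$ large enough, this is at most $c/M$. Finally, $\|\Delta_\zeta f\|_1\leq\|\Delta_\zeta(f*\psi_r)\|_1+2\|f_0\|_1$ and $v(t)\leq2r^2$. Hence (\ref{eq:taylor}) yields (\ref{eq:smooth}).

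\subsection{Proof of Property P.2}
Fix $b$ and $\nu$. In this proof all vectors are indexed by $\mathcal T_b^\nu$. Put $J_t=I(\mathcal O;\Xi(t)\mid\Xi^{t-1})$. The reference receiver has $2n$ scalar outputs, each with SNR at most $M^c$. Therefore
\begin{equation}\label{eq:budget}
\sum_tJ_t=I(\mathcal O;\Xi)\leq I(\mathcal O;X)\leq cnL .
\end{equation}
Fix $t$ and omit it from $a_i,p_i,D_i$. Define
\[
\rho=1+\rho_b^\nu(t),\qquad s=1+J_t,\qquad \lambda_i=\min\{1,s\,w_{bi}p_i/\rho\},\qquad \Lambda=\sum_i\lambda_ia_i .
\]
It suffices to show that $\Lambda\leq cs$. The set $\mathcal E_b^\nu(t)=\{i:\lambda_i=1\}$ then has total activity at most $cs$, which sums to at most $cnL$ by (\ref{eq:budget}). The other links satisfy $\sum a_iw_{bi}p_i\leq\rho\Lambda/s\leq c\rho$.

Let $x_i=\sqrt{\lambda_i/p_i}\,X_i(t)$. Scaling $\Xi(t)$ and adding fresh noise produces $y=x+z$, where $z$ is a standard complex Gaussian vector independent of $(X,\mathcal O,\Xi^{t-1})$. Draw $\hat x$, using fresh randomness, from the conditional law of $x$ given $\mathcal O_t$. Data processing gives $I(\hat x;y\mid\Xi^{t-1})\leq J_t$. Since $\lambda_i/p_i\leq sw_{bi}/\rho$, definition (\ref{eq:floor}) gives
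\[
\mathbb P\big(\|x-\hat x\|^2\leq2s\big)\geq\mathbb P\big(\|V(t)-V'(t)\|^2\leq2\rho\big)\geq\tfrac12-e^{-2}>\tfrac13 .
\]
Let $\varphi_x$ be the standard complex Gaussian density centered at $x$. Then
\[
\log\frac{\varphi_x(y)}{\varphi_{\hat x}(y)}=\|x-\hat x\|^2+2\,\mathrm{Re}\langle x-\hat x,z\rangle .
\]
By the symmetry of $z$, this is at most $2s$ with probability at least $1/6$.

The conditional density of $y$ given $\Xi^{t-1}$ is a product $\chi=\prod_i\chi_i$. Let $\mathsf d$ be the Hellinger metric, $\mathsf d^2(f,f')=1-\int\sqrt{ff'}$. Put $x_i'=\sqrt{\lambda_i/p_i}\,X_i'(t)$. The pairs $(x_i,\chi_i)$ and $(x_i',\chi_i)$ have the same law. The triangle inequality and concavity give
\[
4\,\E\,\mathsf d^2(\varphi_{x_i},\chi_i)\geq\E\,\mathsf d^2(\varphi_{x_i},\varphi_{x_i'})=\E\big[1-e^{-\lambda_i|D_i|^2/(4p_i)}\big]\geq\lambda_ia_i .
\]
The pairs $(x_i,\chi_i)$ are independent across $i$, so
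\[
\E\sqrt{\chi(y)/\varphi_x(y)}=\prod_i\big(1-\E\,\mathsf d^2(\varphi_{x_i},\chi_i)\big)\leq e^{-\Lambda/4}.
\]
By Markov's inequality, $\log(\varphi_x(y)/\chi(y))\geq\Lambda/2-6$ except with probability at most $e^{-3}<1/12$.

Put $\beta=\Lambda/2-6-2s$. The two estimates show that the event $\{\varphi_{\hat x}(y)\geq e^\beta\chi(y)\}$ has probability at least $1/12$. If $\hat x$ and $y$ were conditionally independent given $\Xi^{t-1}$, its probability would be at most $e^{-\beta}$. Data processing for relative entropy gives $J_t\geq\beta/12-\log2$ when $\beta>0$, and this is trivial otherwise. Hence $\Lambda\leq cs$.

\subsection{Proof of Theorem \ref{th:gap}(b)}
It suffices to give one network that forces $\lambda\geq\sqrt K/c$ and one that forces $\lambda\geq\min\{K,\epsilon^{-2}\}/c$.

\textit{The first network} uses structured repetition, in the spirit of \cite{NA}. Let $d=\lfloor\sqrt K\rfloor$. Arrange $d^2$ links in a grid and ignore the others, which are isolated. All nonzero gains equal $K$. Besides its own transmitter, receiver $(x,y)$ hears $(x',y')$ exactly when
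\[
x'=x\text{ and }y'<y,\qquad\text{or}\qquad x'\neq x\text{ and }y'\geq y .
\]
Divide time into $2d$ equal phases, one for each row and one for each column. Each link sends the same Gaussian codeword in the phases of its row and of its column. In the phase of a column $y'<y$, receiver $(x,y)$ hears only $(x,y')$ and decodes it. It cancels these codewords from the phase of row $x$, where its own codeword then remains alone. The grid thus achieves the sum rate
\[
\frac d2\,\E\log(1+K|H|^2)\geq\frac d{2e}\log(1+K).
\]

To bound the goodput, write $i\to j$ if $j$ hears $i\neq j$, and put $z_j=Kp_j$. Of any two grid links, at least one hears the other. A link with $s_j>1$ hears no link of equal or larger power. If these links are sorted by increasing power, each one hears all its predecessors. Their terms in (\ref{eq:tin}) telescope to at most $\log(1+K^2)$.

Every other link has $s_j\leq2z_j/A_j$, where $A_j=1+z_j+\sum_{i\to j}z_i$. Sort these links by increasing $A_j$, and let $B_r=z_1+\cdots+z_r$. Then $\sum_{j\leq r}z_jA_j\geq B_r+B_r^2/2$, so $A_r\geq1+B_r/2$. Their goodput is at most
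\[
\sum_r\frac{2z_r}{1+B_r/2}\leq4\log(1+K^2).
\]
The sum goodput of the grid is therefore at most $10\log(1+K)$, and $\lambda\geq d/(20e)$.

\textit{The second network} has all gains equal to $1$. By (\ref{eq:alpha}) for the complete graph with $k=1$, $\Gamma_\Sigma\leq1$. Let $K'=\min\{K,\lfloor\epsilon^{-2}\rfloor\}$ links use the scheme of \cite{NGJV} on the slow fading. The map $\bar H\mapsto2\,\mathrm{diag}(\bar H)-\bar H$ is an involution that preserves the law of $\bar H$. By quantization and the law of large numbers, all but an arbitrarily small fraction of the slots can be paired according to this map, with entrywise error at most $\epsilon$.

The transmitters repeat Gaussian symbols in paired slots, and the receivers add the two outputs. The desired coefficient is within $1$ of a $\CN(0,4-2\epsilon^2)$ variable, so its modulus is at least $1$ with probability at least $e^{-2}$. Interference and noise have mean power at most $2+3\epsilon^2K'\leq5$, so their power given the fading exceeds $100$ with probability at most $1/20$. Thus the SINR is at least $1/100$ with probability at least $e^{-2}-1/20>0$. Each of the $K'$ links achieves rate $1/c$, and $\lambda\geq K'/c$.

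\end{document}
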